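# Pretty strong, but not strong: converses for bipartite quantum channels with and without entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipartite channel takes an input from the receiver as well as from the sender. We study one-way communication through independent uses of a finite-dimensional bipartite channel, with arbitrary local processing between the uses.

Without prior entanglement, the strong converse can fail. We give an explicit channel, with a one-qubit input for the receiver, whose quantum capacity is zero but whose optimal fidelity converges to exactly $1/\sqrt2$ on an interval of positive rates. The bound in the "pretty strong" converse of Morgan and Winter is thus attained by a memoryless bipartite channel. The quantum capacity is also discontinuous at this channel. For the classical capacity, we construct channels that come arbitrarily close to equality in the weak converse.

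With unlimited prior entanglement, on the other hand, we prove an exponential strong converse for every finite-dimensional bipartite channel.

## I. Introduction

Shannon's capacity is the largest rate at which a memoryless channel can be used with vanishing error. A *weak converse* says that at higher rates the error does not tend to $0$. A *strong converse* says that it tends to $1$, so that tolerating a fixed error buys no rate.

For the quantum capacity, Morgan and Winter [1] proved an intermediate statement. Above the capacity of a degradable channel the error, measured by the purified distance, is asymptotically at least $1/\sqrt2$. The constant comes from no-cloning: it is the error of a channel that hands the whole message to the receiver or to the environment on the toss of one coin. They called this a "pretty strong" converse, and proposed to use the independence of the channel uses to rule out such behaviour. Kondra *et al.* [2] recently did so. Cheng and Tomamichel [3] and Beigi and Tomamichel [4] then proved the strong converse for the quantum and classical capacities of all finite-dimensional point-to-point channels. For channels with memory it is known to fail [5].

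In these theorems the receiver is passive. The general memoryless interaction between two parties is a *bipartite channel*, which takes an input from each of them [6], [7]. Its entanglement-assisted one-way capacity was determined in [6], [7], and strong converse *bounds*, not tight in general, were found in [8], [9]. For classical bipartite channels carrying one message, the strong converse holds [10].

We decide whether the one-way capacities of finite-dimensional bipartite quantum channels always obey a strong converse. The unassisted quantum and classical capacities do not, and the entanglement-assisted ones do. The counterexamples need the receiver's input, so they do not conflict with [2]–[4]. They consume entanglement and return more than they consumed, but cannot reliably start this process. Whether it starts is decided in a bounded number of uses, and that event governs the whole transmission.

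Section II defines codes and capacities, and Section III records the weak converse. Section IV reviews extendible channels and introduces our examples. Section V shows that the threshold $1/\sqrt2$ is attained (Theorem 5), and that the strong converse fails on an open set of channels with no output for the sender (Theorem 9). Section VI treats the classical capacity (Theorem 10). Section VII proves the strong converse with free entanglement (Theorem 11). Section VIII discusses open problems and related work. Two auxiliary proofs are in the appendix.

## II. Bipartite channels and their capacities

All systems are finite dimensional, and $\log$ is to base $2$. We write $\Phi$ for a maximally entangled state and $\pi$ for a maximally mixed one. As in [1], the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance is $P=\sqrt{1-F^2}$.

A bipartite channel is a cptp map $\mathcal N:\mathcal L(AB)\to\mathcal L(A'B')$. Alice supplies $A$ and receives $A'$, and Bob supplies $B$ and receives $B'$. In a protocol of length $n$ they start uncorrelated and use $\mathcal N$ $n$ times in succession. Before and after each use they may apply any local operations, with local memories of any size. There is no other communication.

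A *quantum code* is a protocol that induces a channel $\Lambda$ from an $N$-dimensional system of Alice to one of Bob. Its error is $\sup_\rho P(\rho,(\mathrm{id}\otimes\Lambda)\rho)$. We say that it *succeeds with probability $c$* if $\Lambda-c\,\mathrm{id}$ is completely positive. The error is then at most $\sqrt{1-c}$.

Let $N(n,\epsilon)$ be the largest dimension of a quantum code with error at most $\epsilon$. Let $N_E(n,\epsilon)\ge N(n,\epsilon)$ be the largest Schmidt rank of a state $\Phi$ that can be generated to within purified distance $\epsilon$. Let $L(n,p)$ be the largest number of equiprobable classical messages that Alice can send with error probability at most $p$. Define
$$
Q_\epsilon=\liminf_{n\to\infty}\frac1n\log N(n,\epsilon),\qquad 
C_p=\liminf_{n\to\infty}\frac1n\log L(n,p).
$$
The quantum and classical capacities are $Q=\inf_{\epsilon>0}Q_\epsilon$ and $C=\inf_{p>0}C_p$.

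The entanglement-assisted capacity $C_E$ is defined like $C$, except that the parties may start with any shared state independent of the message. Childs, Leung and Lo [7], building on [6], proved that
$$
C_E=\sup_\rho\,\bigl[I(W:B'M)_{\mathcal N(\rho)}-I(W:BM)_\rho\bigr].\tag{1}
$$
The supremum is over all systems $W,M$ and all states $\rho^{WABM}$ that are classical on $W$.

**Remark.** A quantum reference $R$ gives the same value:
$$
C_E=\sup_{\rho^{RABM}}\bigl[S(R|BM)_\rho-S(R|B'M)_{\mathcal N(\rho)}\bigr].\tag{2}
$$
Classical $R$ gives "$\le$". For the other direction, apply a uniformly random Weyl unitary to $R$, record its label in $W$, and count $R$ as part of Bob's memory. Then $I(W:RBM)=\log|R|-S(R|BM)_\rho$, and likewise after the channel. ∎

## III. Weak and strong converse

The strong converse is the statement that $Q_\epsilon=Q$ for all $0<\epsilon<1$, or that $C_p=C$ for all $0<p<1$. The usual arguments give the following weaker bounds.

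**Proposition 1.** *For every bipartite channel,*
$$
C\ge(1-p)\,C_p,\qquad Q\ge(1-2\epsilon^2)\,Q_\epsilon .
$$

*Proof.* A code of length $n$ can be repeated independently, which makes it a memoryless point-to-point channel. For a classical code with $L$ messages, Fano's inequality shows that this channel has mutual information at least $(1-p)\log L-1$.

For a quantum code, twirling $(\mathrm{id}\otimes\Lambda)\Phi$ by $U\otimes\overline U$ cannot increase its coherent information, by convexity. The resulting isotropic state has coherent information at least $(1-2\epsilon^2)\log N-1$.

Shannon's theorem and the quantum coding theorem [11] achieve these amounts per $n$ uses. ∎

In particular, a channel with $Q=0$ has $Q_\epsilon=0$ for all $\epsilon<1/\sqrt2$. Here are two classes for which more is true.

**Example** (Passive receiver). If $B$ and $A'$ are trivial, $\mathcal N$ is an ordinary channel, and both strong converses hold [3], [4]. ∎

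**Example** (Classical channels). If all inputs and outputs are classical, the cut-set bound $\max I(A:B'|B)$ is attained by fixing the best input letter for Bob. The strong converse then follows from [10]. The failures below are therefore quantum effects. ∎

## IV. Extendible channels

In Sections IV–VI Alice receives no output, that is, $A'$ is trivial. We use the following generalization of anti-degradability, due to Kaur, Das, Wilde and Winter [12].

**Definition 2.** A channel $\mathcal N$ from $AB$ to $B'$ is *$k$-extendible* if there is a channel $\widetilde{\mathcal N}$ from $AB_1\cdots B_k$ to $B_1'\cdots B_k'$ with the following property. For each $b$, applying $\widetilde{\mathcal N}$ and keeping only $B_b'$ is the same map as keeping only $AB_b$ and applying $\mathcal N$.

Tensor products and mixtures of $k$-extendible channels are $k$-extendible. The next two lemmas are known, cf. [12].

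**Lemma 3.** *If $K,B_1,\dots,B_k$ all have dimension $d$, then $\sum_b\Phi^{KB_b}\le\bigl(1+\frac{k-1}{d}\bigr)\mathbb 1$.*

*Proof.* Write $\Phi_b=\Phi^{KB_b}$. The operator $\sum_b\Phi_b$ has the same norm as the block matrix $(\Phi_b\Phi_c)_{b,c}$. The diagonal blocks have norm $1$. The others have norm $1/d$, since $\Phi_b\Phi_c\Phi_b=d^{-2}\Phi_b$ for $b\ne c$. ∎

**Lemma 4.** *At every stage of a protocol for a $k$-extendible channel, there is a state of Alice and $k$ copies of Bob in which Alice and each single copy are in the actual state of the protocol. In particular, for $k=2$ and $\epsilon<1/\sqrt2$,*
$$
N_E(n,\epsilon)\le\frac1{1-2\epsilon^2}\quad\text{for all }n.\tag{3}
$$

*Proof.* Run the protocol with $\widetilde{\mathcal N}$ and $k$ Bobs, each following the original instructions. The first claim follows from Definition 2 by induction over the steps. If the protocol generates $\Phi$ of rank $N$ with error $\epsilon$, Lemma 3 applied to the final state gives $2(1-\epsilon^2)\le1+1/N$. ∎

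Our channels are assembled from three components.

**Example** (Erasure channel). The qubit erasure channel $\mathcal E_q(\rho)=(1-q)\rho\oplus q|*\rangle\langle *|$ is $2$-extendible for $q\ge\frac12$. ∎

**Example** (Dealer). The channel $\mathcal D_{k,u}$ takes $k$ registers of $u$ qubits each from Alice. It gives Bob one of them, chosen uniformly, together with its index. Distributing the registers to $k$ Bobs by a random cyclic shift shows that it is $k$-extendible. ∎

**Example** (Gate). Fix integers $k\ge2$ and $a,m\ge1$. Alice inputs a key $K$ of $a$ qubits and a payload $X$ of $m$ qubits. Bob inputs a key $B$ of $a$ qubits. Put
$$
\lambda=\frac{2^a}{2^a+k-1},\qquad T=\lambda\,\Phi^{KB},
$$
and define
$$
\mathcal G_{k,a,m}(\rho)=\operatorname{Tr}_{KB}[T\rho]\ \oplus\ \operatorname{Tr}[(\mathbb 1-T)\rho]\,|*\rangle\langle *| .
$$
The gate measures the two keys and, depending on the outcome, delivers or erases the payload. If the keys are in the state $\Phi$, it acts on $X$ as an erasure channel with erasure probability $1-\lambda$.

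By Lemma 3, the operators $T_b=\lambda\Phi^{KB_b}$ satisfy
$$
T_1+\dots+T_k\le\mathbb 1 .\tag{4}
$$
Complete them to a measurement. On outcome $b$, give $X$ to the $b$-th Bob, and in all other cases give him $|*\rangle$. This is an extension as in Definition 2, so the gate is $k$-extendible. ∎

## V. A pretty strong converse that is not strong

**Theorem 5.** *Let $a,m\ge1$ be such that*
$$
r_0:=\frac{2^a-1}{2^a+1}\,m-a>0,
$$
*and let $\mathcal N_q=\mathcal G_{2,a,m}\otimes\mathcal E_q$.*

1. *If $q\ge\frac12$, then (3) holds for all $\epsilon<1/\sqrt2$. In particular $Q(\mathcal N_q)=0$.*
2. *If $q=\frac12$, then $Q_\epsilon(\mathcal N_q)\ge r_0$ for all $\epsilon>1/\sqrt2$.*
3. *If $q<\frac12$, then $Q(\mathcal N_q)\ge r_0$.*

For instance, $a=1$ and $m=4$ give $r_0=\frac13$. Alice then inputs six qubits per use, and Bob inputs one.

**Corollary 6.** *For $\mathcal N_{1/2}$ and every rate $0<r<r_0$, the optimal error and the optimal fidelity both converge to $1/\sqrt2$. The quantum capacity of bipartite channels is discontinuous at $\mathcal N_{1/2}$.* ∎

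By Proposition 1, no channel with $Q=0$ supports a positive rate at an error below $1/\sqrt2$. The discontinuity has no counterpart for ordinary channels [13].

The proof uses two lemmas. The first is the standard random stabilizer bound for erasures, cf. [14], and is proved in the appendix.

**Lemma 7.** *Let $1\le j\le t$, and let $S\subseteq\{1,\dots,t\}$ be a random set. There is a code for $j$ qubits in $t$ qubits that exactly corrects the erasure of $S$, except with probability at most $\mathbb E\min\{1,2^{2|S|+j-t}\}$.*

The second shows that a bounded number of ebits keeps the gate open indefinitely.

**Lemma 8** (Breeding). *Let $\theta>0$ be such that $r:=(2\lambda-1-\theta)m-a>0$, and let $\ell_0\ge(a+1)/r$ be an integer. Suppose Alice and Bob start with $a\ell_0$ ebits. Then $n$ uses of $\mathcal G_{k,a,m}$ transmit $rn-O(\sqrt n)$ qubits with success probability at least $1-\delta(\theta,\ell_0)$, where*
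$$
\delta(\theta,\ell_0)=\sum_{\ell\ge\ell_0}\bigl(e^{-\theta^2\ell/8}+2^{-\theta\ell/2}\bigr).
$$

The bound $\delta(\theta,\ell_0)$ depends on neither $n$ nor $m$, and tends to $0$ as $\ell_0\to\infty$.

*Proof.* The protocol has rounds $\ell=\ell_0,\ell_0+1,\dots$. Round $\ell$ uses the gate $\ell$ times and spends $a\ell$ ebits as keys. Alice encodes
$$
j_\ell=\lfloor(r+a)\ell\rfloor\ge a(\ell+1)
$$
qubits into the $m\ell$ payload qubits. Of these, $a(\ell+1)$ are halves of fresh ebits, which serve as keys in the next round. The remaining ones, at least $r\ell-a-1$ in number, carry the message.

Suppose the erasures in all earlier rounds were correctable. Then the keys are exact ebits, uncorrelated with everything else. So the $\ell$ payloads are erased independently of each other and of their contents, each with probability $1-\lambda$.

By Hoeffding's inequality, at most $(1-\lambda+\theta/4)\ell$ payloads are erased, except with probability $e^{-\theta^2\ell/8}$. In that case the set $S$ of erased qubits satisfies
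$$
2|S|+j_\ell-m\ell\le-\theta m\ell/2\le-\theta\ell/2 .
$$
By Lemma 7, a suitable code for round $\ell$ fails with probability at most $e^{-\theta^2\ell/8}+2^{-\theta\ell/2}$. Summing over the rounds gives the success probability.

Finally, $n$ uses accommodate $O(\sqrt n)$ complete rounds and leave $O(\sqrt n)$ uses over. Hence $rn-O(\sqrt n)$ message qubits are sent. ∎

*Proof of Theorem 5.* For $q\ge\frac12$ the channel is $2$-extendible, so part 1 is Lemma 4.

For $k=2$ we have $r_0=(2\lambda-1)m-a$. Fix $0<r<r_0$ and $\delta>0$, and put $\theta=(r_0-r)/m$. Choose $\ell_0\ge(a+1)/r$ with $\delta(\theta,\ell_0)\le\delta$, and let $u=a\ell_0$.

During the first $t$ uses the parties ignore the gate, and Alice sends halves of $u$ ebits through $\mathcal E_q^{\otimes t}$. By Lemma 7 they arrive intact with probability at least
$$
c_t=1-\mathbb E\min\{1,2^{2Z+u-t}\},\qquad Z\sim\mathrm{Bin}(t,q).
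$$
Let $t\to\infty$ with $u$ fixed. If $q=\frac12$, the central limit theorem gives $c_t\to\frac12$. If $q<\frac12$, the law of large numbers gives $c_t\to1$.

On the remaining $n-t$ uses the parties run the protocol of Lemma 8. Alice need not know whether the first stage worked. The whole code sends $rn-O(\sqrt n)$ qubits and succeeds with probability $c_t(1-\delta)$, where $t$ and $\delta$ do not depend on $n$. Taking $t$ large, $\delta$ small and $r$ close to $r_0$ proves parts 2 and 3. ∎

**Remark.** Take first $a$ and then $m$ large. Then $r_0$ is an arbitrarily large fraction of $m+a+1$, the number of qubits that Alice inputs. So a channel of capacity zero can carry nearly its whole input at any error above $1/\sqrt2$. By Lemma 8 it can do so at any positive error, given a number of ebits independent of $n$. ∎

**Remark.** The programme of [1, Sec. VIII], and its completion in [2], rest on exchanging the two outputs of an extension *separately in each channel use*. Here each Bob's later inputs depend on his own earlier outputs. Only the global exchange of the two Bobs survives, and Theorem 5 shows that the bound it gives is the true one. ∎

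The failure of the strong converse does not require fine tuning.

**Theorem 9.** *Let $A,B,B'$ be the systems of $\mathcal G=\mathcal G_{2,7,16}$. In the set of all channels from $AB$ to $B'$ there is a non-empty open subset on which $Q=0$ and $Q_\epsilon\ge1$, for one fixed $\epsilon<1$.*

*Proof.* Let $\mathcal K$ be the channel with constant output $|*\rangle$. Consider the channels
$$
\mathcal N=0.99\,\mathcal G+0.01\cdot\tfrac12(\mathcal M+\mathcal K),
$$
with $\mathcal M$ arbitrary. They form a scaled translate of the set of all channels, which has non-empty interior.

The channel $\frac12(\mathcal M+\mathcal K)$ is $2$-extendible: apply $\mathcal M$ to Alice and a random one of the two Bobs, and give $|*\rangle$ to the other. Hence $Q(\mathcal N)=0$ by Lemma 4.

With maximally entangled keys, $\mathcal N$ acts on the payload as the identity with probability $0.99\cdot\frac{128}{129}>0.98$, and otherwise as some other channel. Bob replaces $|*\rangle$ by a fixed payload state.

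By the quantum Gilbert–Varshamov bound [15], for all large $\ell$ there is a code for $\lfloor\ell/2\rfloor$ qubits in $\ell$ qubits that corrects arbitrary errors on $0.03\ell$ positions. Use $16$ interleaved copies of it in round $\ell$ of the breeding protocol. The round fails with probability at most $e^{-\ell/5000}$, by Hoeffding's inequality. It carries $16\lfloor\ell/2\rfloor-7(\ell+1)\ge\ell-15$ message qubits. So a fixed number $u$ of ebits gives rate $1$ with success probability $\frac12$.

Now run this protocol with $\pi\otimes\pi$ in place of the $u$ ebits. Since $\pi\otimes\pi\ge4^{-u}\Phi$, it succeeds with probability $4^{-u}/2$. Take $\epsilon=\sqrt{1-4^{-u}/2}$. ∎

## VI. The weak converse is optimal for the classical capacity

For classical messages, the bound of Proposition 1 cannot be improved at any error probability.

**Theorem 10.** *For every $0<\eta<1$ there is a finite-dimensional bipartite channel, with no output for Alice, such that $C>0$ and*
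$$
(1-\eta)\frac{C}{1-p}\ \le\ C_p\ \le\ \frac{C}{1-p}\qquad\text{for all }0<p\le1-\eta .
$$

Given $p$, take $\eta<\min\{p,1-p\}$ to obtain a channel with $C_p>C$. So no error threshold gives a pretty strong converse for the classical capacity of all bipartite channels.

*Proof.* Let $\mathcal N=\mathcal G_{k,a,m}\otimes\mathcal D_{k,u}$, with parameters to be chosen. Writing the same bits into all registers of the dealer shows that $C\ge u>0$.

We first bound $C$ from above. In any protocol, Lemma 4 and (4) show that each use of the gate delivers its payload with probability at most $1/k$. Hence, averaging over the message $W$, each output satisfies
$$
S(B')\le1+m/k+u+\log k .
$$

We may assume that Bob starts in a pure state and applies only isometries until his final measurement. Let $M$ be the part of his system that he does not input in a given use. Its state is unchanged by that use, so
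$$
S(B'M)\le S(B')+S(M)\le S(B')+S(BM)+a .
$$
His final system therefore has entropy at most $n(m/k+c)$, where $c=1+a+u+\log k$. This also bounds its mutual information with $W$. Fano's inequality gives
$$
C\le m/k+c.\tag{5}
$$

Next we bound $C_p$ from below. Let $\theta,\ell_0,r$ be as in Lemma 8, with $\delta(\theta,\ell_0)\le1/k$, and set $u=a\ell_0$. In the first use, Alice puts halves of $u$ ebits into each register of the dealer. Bob receives batch number $J$, which is uniform on $\{1,\dots,k\}$.

Fix $j\le k$ and divide the remaining uses into $j$ equal periods. In period $i$, Alice sends the entire message by Lemma 8, starting from the $i$-th batch of ebits. If $J\le j$, Bob takes part in period $J$. At all other times he inputs a fixed state. This code has rate $r/j$ and success probability at least $\frac jk(1-\frac1k)\ge\frac{j-1}k$.

For $1/k\le p\le1-\eta$, take $j=\lceil k(1-p)\rceil+1$, which is at most $k$. Together with (5) this gives
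$$
\frac{(1-p)C_p}{C}\ \ge\ \frac{k\eta}{k\eta+2}\cdot\frac{(2\lambda-1-\theta)m-a}{m+kc}.\tag{6}
$$
For $p<1/k$ the left side is at least $1-1/k$, because $C_p\ge C$.

Now choose the parameters in order. Take $k$ so large that $1-1/k$ and the first factor in (6) exceed $1-\eta/2$. Take $a$ large and $\theta$ small, so that $2\lambda-1-\theta>1-\eta/2$. Take $\ell_0\ge a+1$ with $\delta(\theta,\ell_0)\le1/k$, which fixes $u$ and $c$. Finally take $m$ so large that $r\ge1$ and the second factor in (6) exceeds $1-\eta/2$.

This proves the lower bound. The upper bound is Proposition 1. ∎

## VII. Free entanglement restores the strong converse

We return to general bipartite channels, with outputs for both parties.

**Theorem 11.** *Let $\mathcal N$ be a finite-dimensional bipartite channel and let $\eta>0$. There is an $s>0$, depending only on $\eta$ and the dimensions of $\mathcal N$, such that every entanglement-assisted code of length $n$ with $L$ equiprobable messages satisfies*
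$$
\Pr\{\text{correct decoding}\}\le2^{-s[\log L-n(C_E+\eta)]}.
$$
*This remains true if Bob may send quantum systems to Alice for free.*

By dense coding, a quantum code of dimension $N$ and error $\epsilon$ transmits $N^2$ messages with success probability at least $1-\epsilon^2$. By teleportation, the rate $C_E/2$ is achievable for quantum messages. So the entanglement-assisted quantum capacity also obeys an exponential strong converse.

The proof tracks a sandwiched conditional Rényi entropy. For $0<s\le\frac12$ put $\alpha=1/(1-s)$ and
$$
H_\alpha(R|M)=-\inf_\sigma\widetilde D_\alpha(\rho^{RM}\|\mathbb 1\otimes\sigma^M).
$$
We need three known properties [16].

First, $H_\alpha(R|M)$ does not decrease under channels on $M$.

Second, for classical variables with joint distribution $\mathsf p$,
$$
2^{-sH_\alpha(W|\widehat W)}=\sum_{y}\Bigl(\sum_w\mathsf p(w,y)^\alpha\Bigr)^{1/\alpha}\ \ge\ \Pr\{\widehat W=W\}.\tag{7}
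$$

Third, for a purification $|\psi\rangle^{RMG}$,
$$
2^{-sH_\alpha(R|M)}=\inf_{\sigma^M}\sup_{\tau^G}\ \langle\psi|\sigma^{-s}\otimes\tau^s|\psi\rangle ,\tag{8}
$$
where $\sigma$ and $\tau$ are states and $\sigma>0$; see also [3, Fact 2]. The expression is convex in $\sigma$ and concave in $\tau$, so Sion's theorem allows the two optimizations to be exchanged. In either order we may require $\tau>0$, by mixing $\tau$ with $\pi$ and using the operator monotonicity of $x^s$.

The main step is a chain rule whose loss does not depend on the sizes of the memories.

**Proposition 12.** *For every $\eta>0$ there is an $s\in(0,\frac12]$, depending only on $\eta$ and the dimensions of $\mathcal N$, such that for all systems $R,M$ and all states $\rho^{RABM}$,*
$$
H_\alpha(R|B'M)_{\mathcal N(\rho)}\ \ge\ H_\alpha(R|BM)_\rho-C_E-\eta .
$$

It follows from an operator inequality, which is proved in the appendix. Let $V:AB\to B'E$ be a Stinespring isometry of $\operatorname{Tr}_{A'}\circ\,\mathcal N$, with $|E|\le|A||B||B'|$.

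**Lemma 13.** *For every $\eta>0$ there is an $s\in(0,\frac12]$, depending only on $\eta$ and the dimensions of $\mathcal N$, with the following property. For all systems $M,G$ and all positive definite states $\sigma^{BM}$ and $\tau'^{EG}$, there are positive definite states $\sigma'^{B'M}$ and $\tau^{AG}$ such that*
$$
V^\dagger\bigl(\sigma'^{-s}\otimes\tau'^{\,s}\bigr)V\ \le\ 2^{s(C_E+\eta)}\,\sigma^{-s}\otimes\tau^s.\tag{9}
$$

*Proof of Proposition 12.* Purify $\rho$ to $|\psi\rangle^{RABMG}$. By Lemma 13, for all $\sigma$ and $\tau'$,
$$
\inf_{\sigma'}\langle\psi|V^\dagger(\sigma'^{-s}\otimes\tau'^{\,s})V|\psi\rangle\le2^{s(C_E+\eta)}\sup_\tau\langle\psi|\sigma^{-s}\otimes\tau^s|\psi\rangle .
$$
The left side depends only on $\tau'$, and the right side only on $\sigma$. Take the supremum over $\tau'$ and the infimum over $\sigma$, and apply (8) to both sides. ∎

*Proof of Theorem 11.* Consider $H_\alpha$ of the message $W$, conditioned on everything Bob holds. Initially his system is independent of $W$, so this entropy is $\log L$.

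Alice's local operations do not change it. Bob's operations, including sending a system to Alice, do not decrease it. By Proposition 12, each channel use decreases it by at most $C_E+\eta$.

His final guess therefore satisfies $H_\alpha(W|\widehat W)\ge\log L-n(C_E+\eta)$, and (7) completes the proof. ∎

## VIII. Conclusion

For two parties and a single message, finite dimension and independent channel uses do not imply a strong converse. Once the receiver has an input, a memoryless channel can behave like the single large 50% erasure that Morgan and Winter identified as the obstacle to their method. With unlimited entanglement, the one-way capacities of every finite-dimensional bipartite channel are sharp thresholds.

Several questions remain open. Our counterexamples for the quantum capacity all have $Q=0$, and we do not know whether $Q_\epsilon=Q$ for all bipartite channels when $\epsilon<1/\sqrt2$. We have not determined the exact rate at which the plateau of Corollary 6 ends. The exponent that our proof gives in Theorem 11 is very small, and we have not tried to optimize it.

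**Note on related work.** The bound (3), and with it part 1 of Theorem 5, is essentially [12, Cor. 1]. What is new is that a fixed channel attains it at positive rates. Pankowski *et al.* [17] observed that a larger class of extendible maps is very powerful for distillation. Reinvesting ebits goes back to the breeding protocol [18], and channels whose output is unlocked by entanglement appear in [19]. The step of guessing a small resource, used in Theorem 9, follows Kosut and Kliewer [20]. For classical multiple access under maximal error, a bounded number of cooperation bits is known to affect the capacity [21].

For a passive receiver and no output for Alice, Theorem 11 is known [22], [23], also with feedback [24]. The closest result we know for general adaptive protocols is the strong converse for channel discrimination [25]. Our use of (8) was prompted by [3]. The Gaussian averaging in the proof of Lemma 13 is the standard construction of analytic elements in modular theory.

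## Appendix: Proofs of lemmas

*Proof of Lemma 7.* Apply a uniformly random Clifford unitary to a fixed stabilizer code for $j$ qubits in $t$ qubits. Up to phases, $2^{t+j}-1$ of the $4^t-1$ non-identity Pauli operators commute with the stabilizer. The Clifford group permutes the non-identity Pauli operators transitively. So each of them commutes with the random stabilizer with probability at most $2^{j-t}$.

If no such operator is supported on $S$, the Knill–Laflamme conditions hold for the erasure of $S$. By the union bound, this fails with probability at most $\min\{1,4^{|S|}2^{j-t}\}$. Average over $S$ and fix a code that is at least as good as the average. ∎

*Proof of Lemma 13.* We first prove the first-order version of (9) by a minimax argument. We then smooth its solution, so that the higher orders are bounded independently of $M$ and $G$.

In this proof entropies, $C_E$ and $\eta$ are measured in nats, and identity factors are suppressed. Put
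$$
\xi=\eta/7,\qquad D=|A||B||B'|,\qquad\kappa=D/(1-e^{-\xi}).
$$

*Step 1: regularization.* For a state $\omega^{YZ}$ with $|Y|\le D$ and $\omega^Z>0$, define
$$
\widehat\omega=e^{-\xi}\omega+(1-e^{-\xi})\,\pi^Y\otimes\omega^Z,\qquad \mathsf h(\omega)=\ln\widehat\omega-\ln\omega^Z .
$$
Below, $Z$ is always $M$ or $G$. Since $\omega\le|Y|\,\omega^Z$, we have
$$
\widehat\omega^Z=\omega^Z,\qquad\widehat\omega\ge e^{-\xi}\omega,\qquad\kappa^{-1}\omega^Z\le\widehat\omega\le\kappa\,\omega^Z.\tag{10}
$$
In particular $\|\mathsf h(\omega)\|\le\ln\kappa$.

Let $\mu=\sigma^M$ and $\nu=\tau'^G$ be the marginals of the given states, and put $h_0=\mathsf h(\sigma)$ and $g_0=\mathsf h(\tau')$. By operator monotonicity, $\widehat\sigma^{-s}\le e^{s\xi}\sigma^{-s}$ and $\tau'^{\,s}\le e^{s\xi}\widehat\tau'^{\,s}$. It therefore suffices to find $\sigma',\tau>0$ with
$$
V^\dagger(\sigma'^{-s}\otimes\widehat\tau'^{\,s})V\le e^{s(C_E+5\xi)}\,\widehat\sigma^{-s}\otimes\tau^s.\tag{11}
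$$
Their traces need only be at most $1$, since normalizing them then preserves (11).

*Step 2: the first-order inequality.* Consider the following sets of Hermitian operators:
$$
\begin{aligned}
\mathcal H&=\{h\text{ on }B'M:\ \|h\|\le\ln\kappa,\ \operatorname{Tr}e^{\ln\mu+h}\le1\},\\
\mathcal J&=\{g\text{ on }AG:\ \|g\|\le\ln\kappa,\ \operatorname{Tr}e^{\ln\nu+g}\le1\}.
\end{aligned}
$$
Both are compact and convex. On $ABMG$ define
$$
\Delta(h,g)=V^\dagger(g_0-h)V+h_0-g .
$$

Given a state $\omega>0$ on $ABMG$, let $\omega'=V\omega V^\dagger$, and choose $h=\mathsf h(\omega'^{B'M})$ and $g=\mathsf h(\omega^{AG})$. Lieb's triple matrix inequality [26] gives
$$
\operatorname{Tr}e^{\ln\mu+h}\le\int_0^\infty\operatorname{Tr}\bigl[\mu\,(\omega^M+x)^{-1}\,\widehat{\omega'^{B'M}}\,(\omega^M+x)^{-1}\bigr]dx=\operatorname{Tr}\mu=1 .
$$
Thus $h\in\mathcal H$, and likewise $g\in\mathcal J$. From (10),
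$$
-\operatorname{Tr}\omega'h\le S(B'|M)+\xi,\qquad-\operatorname{Tr}\omega g\le S(A|G)+\xi .
$$
Monotonicity of the relative entropy under partial trace gives
$$
\operatorname{Tr}\omega h_0\le-S(B|M),\qquad\operatorname{Tr}\omega'g_0\le-S(E|G).
$$
Add these four inequalities, purify $\omega$ with a system $R$, and use (2):
$$
\begin{aligned}
\operatorname{Tr}\omega\Delta(h,g)&\le S(B'M)-S(BM)+S(AG)-S(EG)+2\xi\\
&=S(R|BM)-S(R|B'M)+2\xi\ \le\ C_E+2\xi .
\end{aligned}
$$

By continuity, $\min_{h,g}\operatorname{Tr}\omega\Delta(h,g)\le C_E+2\xi$ for all states $\omega$. The expression is affine in $\omega$ and in $(h,g)$. The minimax theorem therefore yields a single pair $(h,g)\in\mathcal H\times\mathcal J$ with
$$
\Delta(h,g)\le C_E+2\xi.\tag{12}
$$

*Step 3: smoothing.* By (10) and operator monotonicity, the entire function $f(z)=\mu^{-z}\widehat\sigma^z$ satisfies
$$
\|f(z)\|\le\sqrt\kappa\qquad\text{for }|\operatorname{Re}z|\le\tfrac12.\tag{13}
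$$
Cauchy's estimate gives $\|f''(0)\|\le8\sqrt\kappa$. Since $f''(0)=h_0^2-[\ln\mu,h_0]$, we get
$$
\|[\ln\mu,h_0]\|\le\beta:=8\sqrt\kappa+\ln^2\kappa .
$$
The same bounds hold for $\nu^{-z}\widehat\tau'^{\,z}$ and $[\ln\nu,g_0]$.

Let $\gamma$ be the centred Gaussian density with standard deviation $w=\xi/\beta$. With $U_t=\mu^{it}\otimes\nu^{it}$, define
$$
\overline O=\int\gamma(t)\,U_tOU_t^\dagger\,dt .
$$
The commutator bounds give $\|\overline{h_0}-h_0\|\le w\beta=\xi$ and $\|\overline{g_0}-g_0\|\le\xi$. The unitaries $U_t$ act on $MG$ only, so they commute with $V$. Averaging (12) therefore gives
$$
\Delta(\overline h,\overline g)\le C_E+4\xi.\tag{14}
$$

The sets $\mathcal H$ and $\mathcal J$ are convex and invariant under conjugation by $U_t$, so they contain $\overline h$ and $\overline g$. Hence
$$
\sigma'=e^{\ln\mu+\overline h},\qquad\tau=e^{\ln\nu+\overline g}
$$
have trace at most $1$.

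For real $x$ with $|x|\le\frac12$, shifting the contour of integration gives
$$
\|\mu^{x}\,\overline h\,\mu^{-x}\|\le\|h\|\int|\gamma(t+ix)|\,dt\le\beta':=e^{1/(8w^2)}\ln\kappa .
$$
The function $v(x)=\sigma'^{-x}\mu^x$ solves $v'(x)=-v(x)\,\mu^{-x}\overline h\mu^{x}$ with $v(0)=\mathbb 1$. Grönwall's inequality gives $\|v(x)\|\le e^{\beta'/2}$. The same argument applies to $\tau$ and $\nu$, and an imaginary part of the exponent only contributes unitary factors. So
$$
\|\sigma'^{-z}\mu^z\|,\ \|\nu^z\tau^{-z}\|\le e^{\beta'/2}\qquad\text{for }|\operatorname{Re}z|\le\tfrac12.\tag{15}
$$

*Step 4: exponentiation.* Since $\mu$ and $\nu$ commute with $V$,
$$
\begin{aligned}
\Theta(z)&:=(\sigma'^{-z}\otimes\widehat\tau'^{\,z})\,V\,(\widehat\sigma^z\otimes\tau^{-z})\\
&\phantom{:}=(\sigma'^{-z}\mu^z\otimes\widehat\tau'^{\,z}\nu^{-z})\,V\,(\mu^{-z}\widehat\sigma^z\otimes\nu^z\tau^{-z}).
\end{aligned}
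$$
By (13) and (15), $\|\Theta(z)\|\le\Gamma:=\kappa e^{\beta'}$ for $|z|\le\frac12$. The constant $\Gamma$ depends only on $\eta$ and $D$.

The entire function $\Theta(\bar z)^\dagger\Theta(z)$ has value $\mathbb 1$ and derivative $2\Delta(\overline h,\overline g)$ at $0$. By Cauchy's estimate, its $j$-th Taylor coefficient has norm at most $2^j\Gamma^2$. Choose $s=\min\{\frac12,\ \xi/(2\Gamma^2)\}$. Then (14) gives
$$
\Theta(s/2)^\dagger\Theta(s/2)\le1+s(C_E+4\xi)+2\Gamma^2s^2\le e^{s(C_E+5\xi)} .
$$
Multiplying on both sides by $\widehat\sigma^{-s/2}\otimes\tau^{s/2}$ yields (11). ∎
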